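\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}

\title[A short proof of rates for the distributed Dykstra's algorithm]
{A short proof of sublinear and linear convergence rates for the
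subdifferentiable distributed Dykstra's algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang's distributed Dykstra's algorithm minimizes a quadratic plus a sum of
proximable and subdifferentiable convex functions over a time-varying graph.
Pang proved that the dual value converges at the rate $O(1/n^{1/3})$ if a dual
optimizer exists and the dual iterates are bounded. We give a short,
self-contained proof of this theorem, which yields the sharp rate $O(1/n)$ under
weaker hypotheses. We read each dual variable as an affine minorant, and bound
the gap after a cycle by a multiple of the distance that the primal iterate
travelled in that cycle. The same bound gives linear convergence for smooth
functions.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\X=\prod_{i\in V}X_i$ be a finite product of finite dimensional Hilbert
spaces. Each \emph{node} $i\in V$ carries a proper closed convex function
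$\f_i:\X\to\R\cup\{\infty\}$ that depends only on the component $[\x]_i$. Each
member $\alpha$ of a second finite set $\bar E$, called an \emph{edge}, carries
the indicator function $\f_\alpha=\delta_{H_\alpha}$ of a linear subspace
$H_\alpha\subset\X$. Given $\bar\x\in\X$, we are concerned with the problem
\begin{equation}\label{eq:primal}
\min_{\x\in\X}\ \tfrac12\|\x-\bar\x\|^2+\sum_{\alpha\in V\cup\bar E}\f_\alpha(\x),
\end{equation}
and with its Fenchel dual, which is to maximize
\begin{equation}\label{eq:dual}
F(\z):=\tfrac12\|\bar\x\|^2
-\tfrac12\Big\|\bar\x-\sum_{\alpha\in V\cup\bar E}\z_\alpha\Big\|^2
-\sum_{\alpha\in V\cup\bar E}\f_\alpha^*(\z_\alpha)
\end{equation}
over $\z=\{\z_\alpha\}\in\X^{|V\cup\bar E|}$. The nodes are of two kinds.
\begin{itemize}
\item For $i$ in a subset $V_4\subset V$, the function $\f_i$ is real valued,
and is accessed only through its values and subgradients.
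\item For $i\in V\setminus V_4$, the function $\f_i$ is proximable.
\end{itemize}
The name $V_4$ comes from \cite{Pan18c}. The three classes of proximable nodes
in that paper need not be distinguished here.

\begin{example}\label{exa:graph}
(Optimization over a graph \cite{Pan18a,Pan18b}) Take a connected graph $(V,E)$,
and put $X_i=\R^m$ and $\bar E=E\times\{1,\dots,m\}$. Let $H_{((i,j),k)}$ consist
of those $\x$ for which $[\x]_i$ and $[\x]_j$ have the same $k$-th coordinate.
Then \eqref{eq:primal} asks the nodes to agree on a point of $\R^m$ that
minimizes the sum of their regularized objectives.
\end{example}

\subsection{Distributed Dykstra's algorithm}

Dykstra's algorithm \cite{Dyk83,BD85} projects a point onto an intersection of
convex sets, and is block coordinate ascent on the dual problem
\cite{Han88,GM89}. Pang \cite{Pan18a} applied this ascent to
Example~\ref{exa:graph}, and obtained a deterministic, decentralized and
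asynchronous method for time-varying graphs. In \cite{Pan18b} he added the nodes
in $V_4$. Such a node keeps one affine model of its function and improves it with
one cutting plane at a time, as in the aggregation technique for bundle methods
\cite{Kiw83}.

\subsubsection{Convergence rates}

For a single node, the dual value converges at the rate $O(1/n)$, and linearly if
the function is smooth \cite{Pan18b}. For networks, \cite{Pan18c} has three
results with three separate proofs: a linear rate for smooth functions
(Theorem~3.3 there), the rate $O(1/n)$ for a mixture of smooth and proximable
functions (Theorem~4.6), and the main result, the rate $O(1/n^{1/3})$ in general
(Theorem~5.2). The last argument is carried over to constraints given by level
sets in \cite{Pan18d}, with the same exponent. We know of no other proof of it.
The experiments in \cite{Pan18c} point to the rate $O(1/n)$, and that paper leaves
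open whether the exponent $1/3$ can be improved.

For exact block minimization, the usual route to $O(1/n)$ is to pair a sufficient
decrease inequality with an estimate of the remaining gap
\cite{BT13,Bec15,HWRL17}. We follow this route. For exact steps, see also
\cite{Par27}, where the sharp contraction factor of Dykstra's algorithm is
determined. Cutting plane steps are dual to conditional gradient steps
\cite{Bac15,Lia24}, and the closest result in that setting is the $O(1/n)$ rate
of Beck, Pauwels and Sabach \cite{BPS15} for the cyclic block conditional gradient
method. It requires every block to have a compact domain, which fails for the edge
terms in \eqref{eq:dual}.

\subsection{Contributions of this paper}

In Section~\ref{sec:sublinear}, we prove \cite[Theorem~5.2]{Pan18c} with $O(1/n)$
in place of $O(1/n^{1/3})$. The proof consists of Lemma~\ref{lem:ascent},
Lemma~\ref{lem:gap} and a few lines for Theorem~\ref{thm:main}. It uses no result
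from \cite{Pan18a,Pan18b,Pan18c}.

The proof in \cite{Pan18c} compares each inexact step with an exact proximal step
that the algorithm never takes. It bounds their distance by the square root of a
model error, controls that error in the following cycle by a lemma from
\cite{Pan18b}, and solves a quartic recurrence obtained from a case distinction.
We need none of these steps. We compare the current affine minorant of each
function directly with the optimal one, and use the fact that an affine function
changes by at most its slope times the distance moved.

In Section~\ref{sec:linear}, we read off the linear rate from the same two lemmas.
In Section~\ref{sec:sharp}, we check on a known example that the rate $O(1/n)$ is
attained.

\subsection{Notation}

We write $d(\x,C)$ for the distance from $\x$ to a set $C$, and $N_C(\x)$ for the
normal cone. Sums over $\alpha$ run over $V\cup\bar E$ unless stated otherwise.
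We use two standard facts \cite[Theorems~23.5 and~24.7]{Roc70}. First, a proper
closed convex function $g$ satisfies $\langle z,u\rangle-g^*(z)\le g(u)$, and
equality is equivalent to each of $z\in\partial g(u)$ and $u\in\partial g^*(z)$.
Second, a real valued convex function has bounded subgradients on bounded sets.

\section{Algorithm statement and preliminaries}

We first restate Pang's algorithm in a condensed form.

\begin{defn}
Put $D:=\bigcap_{\alpha\in\bar E}H_\alpha$. A set $E'\subset\bar E$
\emph{connects} $V$ if $\bigcap_{\alpha\in E'}H_\alpha=D$, or equivalently if
$\sum_{\alpha\in E'}H_\alpha^\perp=D^\perp$.
\end{defn}

There is a constant $\kappa$ such that
\begin{equation}\label{eq:kappa}
d(\x,D)\le\kappa\max_{\alpha\in E'}d(\x,H_\alpha)
\quad\text{for all $\x\in\X$ and all $E'$ that connect $V$,}
\end{equation}
where an empty maximum is $0$. Indeed, both $d(\cdot,D)$ and the maximum are norms
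on the finite dimensional space $\X/D$, and there are finitely many sets $E'$.

After step $w$ of cycle $n$, the algorithm holds dual variables $\z_\alpha^{n,w}$
and \emph{models} $\f_{\alpha,n,w}$ of the functions $\f_\alpha$. We put
\[
\x^{n,w}:=\bar\x-\sum_\alpha\z_\alpha^{n,w}
\qquad\text{and}\qquad
\bv_H^{n,w}:=\sum_{\alpha\in\bar E}\z_\alpha^{n,w}.
\]

\begin{alg}\label{alg:dyk}
(Distributed Dykstra's algorithm \cite{Pan18b,Pan18c}) Fix an integer $\bar w\ge1$.
Start from $\bv_H^{1,0}\in D^\perp$ and from vectors $\z_i^{1,0}$, $i\in V$, that
vanish outside the $i$-th component. For $\alpha\notin V_4$, the model is always
$\f_\alpha$ itself. For $i\in V_4$, start from a real valued convex model
$\f_{i,1,0}\le\f_i$ that depends only on the $i$-th component. Cycle
$n=1,2,\dots$ runs as follows.
\begin{enumerate}
\item Choose $\bar E_n\subset\bar E$ that connects $V$. Split $\bv_H^{n,0}$ into
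vectors $\z_\alpha^{n,0}\in H_\alpha^\perp$, $\alpha\in\bar E$, with
$\z_\alpha^{n,0}=0$ for $\alpha\notin\bar E_n$.
\item For $w=1,\dots,\bar w$, choose a block $S=S_{n,w}\subset V\cup\bar E_n$ and
do the following.
\begin{enumerate}
\item If $S\not\subset V_4$ (an \emph{exact step}), put
$\g_\alpha:=\f_{\alpha,n,w-1}$ for $\alpha\in S$. If $S\subset V_4$ (a
\emph{cutting step}), then for $i\in S$ pick $\s_i\in\partial\f_i(\x^{n,w-1})$ and
put
\[
\bc_i:=\f_i(\x^{n,w-1})+\langle\s_i,\cdot-\x^{n,w-1}\rangle,
\qquad
\g_i:=\max\{\f_{i,n,w-1},\bc_i\}.
\]
\item Keep the dual variables outside $S$, and let
$\{\z_\alpha^{n,w}\}_{\alpha\in S}$ be a minimizer of
\begin{equation}\label{eq:sub}
\tfrac12\Big\|\bar\x-\sum_{\alpha\notin S}\z_\alpha^{n,w-1}
-\sum_{\alpha\in S}\z_\alpha\Big\|^2+\sum_{\alpha\in S}\g_\alpha^*(\z_\alpha).
\end{equation}
\item In a cutting step, give each $i\in S$ the affine model
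\begin{equation}\label{eq:model}
\f_{i,n,w}:=\g_i(\x^{n,w})+\langle\z_i^{n,w},\cdot-\x^{n,w}\rangle.
\end{equation}
Keep all other models.
\end{enumerate}
\item Carry the node variables, the models and $\bv_H$ over from $(n,\bar w)$ to
$(n+1,0)$.
\end{enumerate}
\end{alg}

As in \cite{Pan18c}, the minimizers in \eqref{eq:sub} are taken to exist. Their
optimality condition is $\x^{n,w}\in\partial\g_\alpha^*(\z_\alpha^{n,w})$, that is,
\begin{equation}\label{eq:opt}
\z_\alpha^{n,w}\in\partial\g_\alpha(\x^{n,w})\quad\text{for all }\alpha\in S_{n,w}.
\end{equation}
Thus \eqref{eq:model} is a tangent of $\g_i$, and by induction
$\f_{\alpha,n,w}\le\f_\alpha$ throughout. For an edge, \eqref{eq:opt} says that
$\x^{n,w}\in H_\alpha$ and $\z_\alpha^{n,w}\in H_\alpha^\perp$. In particular
$\bv_H^{n,w}$ stays in $D^\perp$, so the splitting in (1) is possible.

\begin{assumption}\label{assu}
We assume the following throughout.
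\begin{enumerate}
\item The function $F$ has a maximizer $\z^*$.
\item For every $n\ge1$, $\bigcup_{w=1}^{\bar w}S_{n,w}=V\cup\bar E_n$.
\item For every $n\ge2$, each node of $V_4$ takes part in a cutting step of
cycle $n$.
\end{enumerate}
\end{assumption}

\begin{rem}
(Comparison with \cite{Pan18c}) In a cutting step, \eqref{eq:sub} separates over
the nodes, and its pieces are the duals of the problems (2.9) in \cite{Pan18c}.
Formula (2.10) there prints the value of the old model where \eqref{eq:model} has
the value of the maximum $\g_i$. This is a misprint, since the model $\f_i-1$ of
an affine $\f_i$ would then never improve. We follow the original definition
\cite[Algorithm~2.1, line~7]{Pan18b}.

Assumption~\ref{assu}(2) is a standing hypothesis of \cite{Pan18c}, stated in its
Theorem~2.8. Assumption~\ref{assu}(3) follows from its Assumption~2.7(3), which
is $S_{n,1}=V_4$ for $n\ge2$. We do not need the rest of its Assumption~2.7, or
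its norm bound on the splitting of $\bv_H^{n,0}$.
\end{rem}

Let $F^{n,w}$ be the function \eqref{eq:dual} with the models in place of the
$\f_\alpha$. The quantity whose rate is studied in \cite{Pan18c} is the gap
\[
h_n:=h_{n,0},\qquad\text{where}\quad h_{n,w}:=F(\z^*)-F^{n,w}(\z^{n,w}).
\]
Since $\delta_{H_\alpha}^*$ vanishes on $H_\alpha^\perp$, splitting $\bv_H$ anew
does not change the gap, so $h_{n+1}=h_{n,\bar w}$. Define $\x^*$ and $\bv_H^*$
from $\z^*$ in the same way as $\x^{n,w}$ and $\bv_H^{n,w}$. As in \eqref{eq:opt},
we have $\z_\alpha^*\in\partial\f_\alpha(\x^*)$ for all $\alpha$, so $\x^*$ solves
\eqref{eq:primal}.

We now attach to each dual variable an affine minorant of $\f_\alpha$ with that
slope:
\[
\ell_\alpha^{n,w}:=\langle\z_\alpha^{n,w},\cdot\rangle
-\f_{\alpha,n,w}^*(\z_\alpha^{n,w})\le\f_{\alpha,n,w},
\qquad
\ell_\alpha^*:=\langle\z_\alpha^*,\cdot\rangle-\f_\alpha^*(\z_\alpha^*)\le\f_\alpha.
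\]
(The star in $\ell_\alpha^*$ marks optimality, not a conjugate.) For an edge the
constant terms are zero. The minorants have the contact points
\begin{equation}\label{eq:touch}
\ell_\alpha^*(\x^*)=\f_\alpha(\x^*)\ \text{ for all }\alpha,
\qquad
\ell_\alpha^{n,w}(\x^{n,w})=\g_\alpha(\x^{n,w})\ \text{ for }\alpha\in S_{n,w}.
\end{equation}
These are Fenchel's equality, except in a cutting step, where $\ell_i^{n,w}$ is
the function \eqref{eq:model} itself. So a node's minorant is finite from its
first update on, and $h_{n,w}<\infty$ for $n\ge2$ by Assumption~\ref{assu}(2).

Completing the square gives, for every $\bu\in\X$,
\[
\tfrac12\|\bu-\bar\x\|^2+\sum_\alpha\ell_\alpha^{n,w}(\bu)
=F^{n,w}(\z^{n,w})+\tfrac12\|\bu-\x^{n,w}\|^2.
\]
(For one node, this is used in \cite[Section~2]{Pan18b}.) Subtracting it from the
same identity for $\z^*$, we get
\begin{equation}\label{eq:identity}
h_{n,w}=\tfrac12\|\bu-\x^{n,w}\|^2-\tfrac12\|\bu-\x^*\|^2
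+\sum_\alpha(\ell_\alpha^*-\ell_\alpha^{n,w})(\bu).
\end{equation}
Everything below comes from choosing $\bu$ in \eqref{eq:identity}. The first two
choices give the familiar estimates for dual ascent; compare
\cite[Theorem~2.8(i) and Remark~2.11]{Pan18c}.

\begin{lem}\label{lem:ascent}
(Ascent) For all $n\ge1$,
\begin{align}
h_{n,w}&=\tfrac12\|\x^{n,w}-\x^*\|^2
+\sum_\alpha(\f_\alpha-\ell_\alpha^{n,w})(\x^*)&&(0\le w\le\bar w),
\label{eq:atopt}\\
h_{n,w-1}&\ge h_{n,w}+\tfrac12\|\x^{n,w}-\x^{n,w-1}\|^2&&(1\le w\le\bar w).
\label{eq:ascent}
\end{align}
In particular, the gaps are nonnegative and nonincreasing, and every iterate of
cycle $n$ lies within $\sqrt{2h_n}$ of $\x^*$.
\end{lem}

\begin{proof}
For \eqref{eq:atopt}, take $\bu=\x^*$ and use \eqref{eq:touch}. Each term of the
sum is nonnegative. For \eqref{eq:ascent}, we may assume $h_{n,w-1}<\infty$. Take
$\bu=\x^{n,w}$ at both $w-1$ and $w$, and subtract:
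\[
h_{n,w-1}-h_{n,w}=\tfrac12\|\x^{n,w}-\x^{n,w-1}\|^2
+\sum_{\alpha\in S_{n,w}}(\ell_\alpha^{n,w}-\ell_\alpha^{n,w-1})(\x^{n,w}).
\]
The sum is nonnegative by \eqref{eq:touch}, because
$\g_\alpha\ge\f_{\alpha,n,w-1}\ge\ell_\alpha^{n,w-1}$.
\end{proof}

\section{$O(1/n)$ convergence without smoothness}\label{sec:sublinear}

\subsection{The gap after one cycle}

Fix $n\ge2$, and let
\[
d_n:=\sum_{w=1}^{\bar w}\|\x^{n,w}-\x^{n,w-1}\|
\]
be the distance travelled in cycle $n$. Any two of the points
$\x^{n,0},\dots,\x^{n,\bar w}$ are within $d_n$ of each other. For $i\in V_4$, let
$\s_i^n$ be the subgradient used in the last cutting step of node $i$ in this
cycle. Put
\[
R_n:=\kappa\|\bv_H^{n,\bar w}-\bv_H^*\|
+\sum_{i\in V}\|\z_i^{n,\bar w}-\z_i^*\|
+\sum_{i\in V_4}\|\s_i^n-\z_i^*\|.
\]

\begin{lem}\label{lem:gap}
(Gap estimate) For all $n\ge2$, we have $h_{n+1}\le R_nd_n$, and hence
\begin{equation}\label{eq:key}
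h_{n+1}^2\le2\bar w R_n^2\,(h_n-h_{n+1}).
\end{equation}
\end{lem}

\begin{proof}
We omit the superscript $(n,\bar w)$. Taking $\bu=\x$ in \eqref{eq:identity} gives
\[
h_{n+1}\le\langle\bv_H^*-\bv_H,\x\rangle+\sum_{i\in V}(\ell_i^*-\ell_i)(\x).
\]

\textbf{Edges.} Each $\alpha\in\bar E_n$ belongs to some $S_{n,w}$, and then
$\x^{n,w}\in H_\alpha$. So $d(\x,H_\alpha)\le d_n$, and $d(\x,D)\le\kappa d_n$ by
\eqref{eq:kappa}. Since $\bv_H^*-\bv_H\in D^\perp$, the first term is at most
$\kappa\|\bv_H-\bv_H^*\|\,d_n$.

\textbf{Nodes.} Let $w$ be the last step of the cycle that involves $i$ if
$i\notin V_4$, and the last cutting step that involves $i$ if $i\in V_4$. Let
$\g_i$ be the function used in that step. In both cases $\ell_i=\ell_i^{n,w}$.
Indeed, the conjugate of an affine model is finite only at its slope, so a later
exact step cannot change $\z_i$ for $i\in V_4$. Moving from $\x$ to $\x^{n,w}$ and
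using \eqref{eq:touch}, we get
\[
(\ell_i^*-\ell_i)(\x)\le\|\z_i-\z_i^*\|\,d_n+(\ell_i^*-\g_i)(\x^{n,w}).
\]
If $i\notin V_4$, then $\g_i=\f_i\ge\ell_i^*$, so the last term is at most $0$.
If $i\in V_4$, then $\g_i\ge\bc_i$. The affine function $\ell_i^*-\bc_i$ has slope
$\z_i^*-\s_i^n$, and it is nonpositive at $\x^{n,w-1}$, where $\bc_i$ equals
$\f_i$. So the last term is at most $\|\s_i^n-\z_i^*\|\,d_n$.

Adding these bounds gives $h_{n+1}\le R_nd_n$. Finally,
$d_n^2\le2\bar w(h_n-h_{n+1})$ by \eqref{eq:ascent} and the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{The $O(1/n)$ rate}

\begin{thm}\label{thm:main}
(Sublinear convergence) Let Assumption~\ref{assu} hold, and suppose that
$\{\z_i^{n,\bar w}\}_n$ is bounded for each $i\in V$. Then there is $\gamma>0$
such that, for all $n\ge2$,
\begin{equation}\label{eq:main}
h_{n+1}\le h_n-\gamma h_{n+1}^2
\qquad\text{and}\qquad
h_n\le\frac{h_2+1/\gamma}{n-1}.
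\end{equation}
\end{thm}

\begin{proof}
The primal iterates are bounded by Lemma~\ref{lem:ascent}. Hence so are the
subgradients $\s_i^n$ and the vectors
$\bv_H^{n,\bar w}=\bar\x-\x^{n,\bar w}-\sum_{i\in V}\z_i^{n,\bar w}$. So $R_n\le R$
for some constant $R>0$, and \eqref{eq:key} gives the recurrence with
$\gamma=1/(2\bar wR^2)$. As long as $h_{n+1}>0$, the recurrence implies
\[
\frac1{h_{n+1}}-\frac1{h_n}
\ge\frac1{h_{n+1}}-\frac1{h_{n+1}(1+\gamma h_{n+1})}
=\frac1{h_{n+1}+1/\gamma}\ge\frac1{h_2+1/\gamma}.
\]
Summing, and using $1/h_2\ge1/(h_2+1/\gamma)$, we get the second inequality.
\end{proof}

\begin{rem}\label{rem:first}
(The first cycle) We took $n\ge2$ only to have $h_n<\infty$ and the condition in
Assumption~\ref{assu}(3). Suppose that the first cycle also meets that condition,
as it does if $V_4=\emptyset$ or $S_{1,1}=V_4$. Then \eqref{eq:key} and the
recurrences derived from it hold for $n=1$ too. They are trivial if $h_1=\infty$,
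and otherwise the proofs apply unchanged.
\end{rem}

\begin{rem}
(Pang's statement) Theorem~\ref{thm:main} contains every assertion of
\cite[Theorem~5.2]{Pan18c}, which assumes that all the dual iterates are bounded.
The rate $O(1/n)$ implies the rate $O(1/n^{1/3})$. For $n\ge1$, since
$h_{n+2}\le h_2$, we have
\[
h_{n+2}\le h_{n+1}-\gamma h_{n+2}^2\le h_n-\frac{\gamma}{(1+h_2)^2}\,h_{n+2}^4,
\]
which is the quartic recurrence stated there. The recurrence stated there for
$V_4=\emptyset$ is $h_{n+1}\le C_1\sqrt{\bar w}\sqrt{h_n-h_{n+1}}$, and this is
\eqref{eq:main} with $C_1=\sqrt2R$. The rate in \cite[Theorem~4.6]{Pan18c} is the
special case in which the functions in $V_4$ are smooth.
\end{rem}

\subsection{A condition for bounded iterates}

The next result is not needed for Theorem~\ref{thm:main}, but gives a way to check
its hypothesis. In the setting of Example~\ref{exa:graph}, the condition is the
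constraint qualification of \cite[Theorem~4.2]{Pan18c}. We use the normalization
argument of that theorem, shortened by \eqref{eq:atopt}.

\begin{prop}
Let Assumption~\ref{assu} hold. Suppose that the only vectors
$\y_i\in N_{\dom\f_i}(\x^*)$, $i\in V$, with $\sum_{i\in V}\y_i\in D^\perp$ are
$\y_i=0$. Then $\{\z_i^{n,\bar w}\}_n$ is bounded for each $i\in V$.
\end{prop}

\begin{proof}
If not, then along a subsequence $t_n:=\max_i\|\z_i^{n,\bar w}\|\to\infty$ and
$\z_i^{n,\bar w}/t_n\to\y_i$, with the $\y_i$ not all zero. For $\bu\in\dom\f_i$,
\eqref{eq:atopt} gives
\[
\langle\z_i^{n,\bar w},\bu-\x^*\rangle
=\ell_i^{n,\bar w}(\bu)-\ell_i^{n,\bar w}(\x^*)\le\f_i(\bu)-\f_i(\x^*)+h_2.
\]
Dividing by $t_n$ shows that $\y_i\in N_{\dom\f_i}(\x^*)$. Also
$\sum_i\z_i^{n,\bar w}\in\bar\x-\x^{n,\bar w}+D^\perp$ with $\x^{n,\bar w}$
bounded, so $\sum_i\y_i\in D^\perp$. This is a contradiction.
\end{proof}

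\section{Linear convergence for smooth functions}\label{sec:linear}

When the functions are smooth, the factor $R_n$ in \eqref{eq:key} is of order
$\sqrt{h_n}$. The subspaces $H_\alpha$ may be arbitrary, and each node may be of
either kind. Together with Remark~\ref{rem:first}, the following result therefore
contains \cite[Theorem~3.3]{Pan18c}.

\begin{thm}
(Linear convergence) Let Assumption~\ref{assu} hold, and suppose that each $\f_i$,
$i\in V$, is differentiable on $\X$ with a $\frac1\sigma$-Lipschitz gradient. Then
there is $c\in(0,1)$ such that $h_{n+1}\le c\,h_n$ for all $n\ge2$.
\end{thm}

\begin{proof}
We again omit the superscript $(n,\bar w)$. Since $\z_i^*=\nabla\f_i(\x^*)$,
Lemma~\ref{lem:ascent} gives $\|\s_i^n-\z_i^*\|\le\sqrt{2h_n}/\sigma$. Next, put
$\bu=\x^*+\sigma(\z_i-\z_i^*)$ in
\[
\ell_i(\bu)\le\f_i(\bu)\le\f_i(\x^*)+\langle\z_i^*,\bu-\x^*\rangle
+\tfrac1{2\sigma}\|\bu-\x^*\|^2.
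\]
With \eqref{eq:atopt}, this gives
$\frac\sigma2\|\z_i-\z_i^*\|^2\le(\f_i-\ell_i)(\x^*)\le h_n$. Lastly,
\[
\|\bv_H-\bv_H^*\|\le\|\x-\x^*\|+\sum_{i\in V}\|\z_i-\z_i^*\|.
\]
Hence $2\bar wR_n^2\le Kh_n$ for a constant $K$ that depends only on $\sigma$,
$\kappa$, $|V|$ and $\bar w$. We may assume $h_n>0$. By \eqref{eq:key}, the ratio
$r=h_{n+1}/h_n$ satisfies $2r-1\le r^2\le K(1-r)$, so $r\le(K+1)/(K+2)$.
\end{proof}

\section{An example with rate exactly $1/n$}\label{sec:sharp}

The lower bound comes from the classical zigzagging of the conditional gradient
method \cite{CC68}. The triangle below and its constant $1/8$ appear for that
method in \cite[Theorem~7]{PVD26}. We verify that Algorithm~\ref{alg:dyk} behaves
in the same way.

\begin{example}
Take one node, which lies in $V_4$, and no edges. Let $\X=\R^2$, $\bar\x=0$,
$\bar w=1$ and $\f(u_1,u_2)=\max\{|u_1|,u_2\}$. This is the support function of
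the triangle with vertices $(\pm1,0)$ and $(0,1)$, so the optimal dual variable
and the optimal value are $0$.

Suppose that the dual variable is $z=(a,b)$, that the model is
$\langle z,\cdot\rangle$, and that $b>0$ and $r:=\|z\|^2=|a|\in(0,1)$. The starting
point $z=(\frac12,\frac12)$ is of this form. The gap is $r/2$, and the only
subgradient at the primal point $-z$ is $s=(-\operatorname{sign}a,0)$. The function
$\g$ is the support function of the segment $[z,s]$. So the next dual variable
$z^+$ is the point of least norm on this segment, and the next model is
$\langle z^+,\cdot\rangle$. Since $\langle z,s\rangle=-r<0$, the point $z^+$ is not
an endpoint. Therefore $b^+>0$, $\|z^+\|^2=\langle z^+,s\rangle=|a^+|$, and
\[
r^+=\frac{\|z\|^2\|s\|^2-\langle z,s\rangle^2}{\|z-s\|^2}=\frac{r(1-r)}{1+3r},
\qquad\text{that is,}\qquad
\frac1{r^+}=\frac1r+\frac4{1-r}.
\]
So $z^+$ has the same form as $z$. The values of $r$ tend to $0$, the increments
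of $1/r$ tend to $4$, and $nh_n\to1/8$.
\end{example}

\section{Conclusion}

The sublinear and linear rates of the distributed Dykstra's algorithm all follow
from the inequality $h_{n+1}\le R_nd_n$. A bounded factor $R_n$ gives the rate
$O(1/n)$, and a factor of order $\sqrt{h_n}$ gives a linear rate. So the exponent
$1/3$ of \cite{Pan18c} can be replaced by $1$, and by nothing larger. Our argument
does not explain the linear convergence observed in \cite{Pan18c} for nonsmooth
proximable functions.

\end{document}
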